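# Minimax-Optimal Online Multiclass Prediction on Every Graph in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for online node classification whose regret against labelings of bounded cut is within a universal constant of the minimax regret. The guarantee holds on every weighted graph, for every cut budget, and for every number of classes. It extends to signed graphs and linear unique games, where the offline benchmark is NP-hard, once the budget exceeds the least feasible one by a constant factor.

The main step is a structural theorem: on any graph, the Rademacher averages of cuts grow at most linearly with the budget. Consequently, the simplest convex relaxation of the benchmark loses only a constant factor.

## 1 Introduction

Suppose the nodes of a known network arrive one at a time, in an arbitrary order. We guess the class of each node and then see the answer. We would like to make almost as few mistakes as the best labeling that is smooth on the network. How small can the excess be on a given graph, and can it be attained efficiently?

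Let $G=(V,w)$ have $n$ nodes and nonnegative edge weights. Let $F_\kappa$ be the set of labelings with $k$ classes whose disagreeing edges have total weight at most $\kappa>0$. The *regret* of an algorithm is the worst-case difference between its expected number of mistakes and the number made by the best $f\in F_\kappa$.

Write $w(A,B)$ for the weight of the edges between $A$ and $B$, and put $\partial A=w(A,V\setminus A)$. For independent uniform signs $(\varepsilon_v)$, define
$$\varepsilon(A)=\sum_{v\in A}\varepsilon_v,\qquad R(\kappa)=\mathbb E\max_{\partial A\le\kappa}\varepsilon(A).$$
For $k=2$, Cover's theorem [4] identifies the minimax regret as $R(\kappa)$. The corresponding strategy solves an integer program on each round.

Rakhlin and Sridharan [14, 15, 16] obtained efficient methods by enlarging $F_\kappa$. In [16], an ellipsoid and a surrogate loss give a linear-time update. The excess term is $O(\sqrt{\operatorname{trace}M})$, where $M=(L/2\kappa+I/2n)^{-1}$ and $L$ is the Laplacian. This term can be far from optimal: on a path it has order $n^{3/4}\kappa^{1/4}$, while $R(\kappa)$ has order $\sqrt{n\kappa}$. In addition, the comparator's mistakes are multiplied by $2(1-1/k)$. Zhou, Sun and Babanezhad [18] made this approach faster. The tutorial [15] asks for an understanding of $R(\kappa)$ and leaves open how much its quadratic relaxation loses.

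What stands in the way of a tight relaxation? The linear relaxation of the cut constraint contains $\mathbf 1_A/\lambda$ whenever $\partial A\le\lambda\kappa$. It can therefore be tight only if $R(\lambda\kappa)=O(\lambda R(\kappa))$. This property does not follow from submodularity. For the cut function of a single hyperedge, $R$ jumps from order $\sqrt n$ to $n/2$ at one value of $\kappa$. A simple formula for $R$ also seems unlikely, since on the planar grid the problem is tied to the delicate $\log^{3/4}n$ phenomenon of [10, 6].

We prove the property for all graphs by comparing the two budgets directly. Throughout, $\lesssim$ hides universal constants.

**Theorem 1.** *For every weighted graph, every $\kappa>0$ and every $\lambda\ge1$,*
$$R(\lambda\kappa)\lesssim\lambda R(\kappa).$$

Section 2 constructs a surrogate loss that does not inflate the comparator's mistakes. Section 3 derives the algorithm from Theorem 1. Section 4 proves Theorem 1, with one lemma deferred to the Appendix. The outcome for prediction is as follows.

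**Theorem 2** (Informal, see Theorem 5). *On every weighted graph, for every $k\ge2$ and $\kappa>0$, the minimax regret against $F_\kappa$ has order $R(\kappa)$. A polynomial-time algorithm attains it up to a universal constant.*

## 2 A Surrogate Loss

As in [16], we compute unconstrained scores $\psi\in\mathbb R^k$ and convert them into a distribution. Let $q(\psi)$ be a nearest point of the simplex $\Delta_k$ in the $\ell_\infty$ norm. Define
$$\ell(\psi,y)=\min_{p\in\Delta_k}\{1-p_y+2\|p-\psi\|_\infty\}.$$
Penalizing the distance to the feasible set follows Cutkosky and Orabona [5].

**Lemma 3.** *The function $\ell(\cdot,y)$ is convex. If $-g$ is a subgradient at $\psi$, then $\|g\|_1\le2$, and for every class $j$,*
$$\mathbb P_{\widehat y\sim q(\psi)}(\widehat y\ne y)-\mathbf 1\{j\ne y\}\le g_j-\langle g,\psi\rangle .$$

*Proof.* Partial minimization preserves convexity, and $\ell(\cdot,y)$ is 2-Lipschitz in $\ell_\infty$. Every $p\in\Delta_k$ satisfies $\|p-q(\psi)\|_\infty\le2\|p-\psi\|_\infty$, so $1-q_y(\psi)\le\ell(\psi,y)$. Also $\ell(e_j,y)\le\mathbf 1\{j\ne y\}$. The subgradient inequality gives the claim. ∎

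## 3 Node Classification

Much earlier work bounds mistakes by the cut of the observed labeling itself [7]. In that model, algorithms are known that are optimal up to constants on unweighted trees [2], and up to logarithms in terms of random spanning trees [3]. Here the observed labels are arbitrary, and the cut constraint applies only to the comparator.

We treat a more general benchmark. Identify the classes with $\mathbb Z_k$, and give each edge $e=(u,v)$ a shift $c_e\in\mathbb Z_k$. Set
$$\operatorname{cost}(f)=\sum_{e=(u,v)}w_e\mathbf 1\{f_u\ne f_v+c_e\},\qquad F_\kappa=\{f:\operatorname{cost}(f)\le\kappa\}.$$
Zero shifts give ordinary cuts, and $k=2$ gives signed graphs. Let $\kappa_0=\min_f\operatorname{cost}(f)$, and assume $\kappa\ge\kappa_0$. Computing $\kappa_0$ is NP-hard, and the algorithm does not need it. The function $R$ always refers to the graph without shifts.

We use two facts repeatedly. First, the sets $\emptyset$ and $V$ show that $R(\kappa)\gtrsim\sqrt n$. Second, a maximum of affine functions of $\varepsilon$ with gradients of Euclidean norm at most $s$ is $O(s)$-subgaussian about its mean [17]. Suppose $Z_1,Z_2,\ldots$ are such maxima with $s=\sqrt n$, and $\mathbb EZ_j\le jB$ for some $B\gtrsim\sqrt n$. Summing their tails gives
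$$\mathbb E\sup_j(Z_j-2jB)_+\lesssim\sqrt n.\tag{1}$$

### 3.1 Relaxing the Benchmark

For $a\in\mathbb Z_k$, let $\chi_a(j)=e^{2\pi iaj/k}$. On $\mathbb C$, use the inner product $\langle\alpha,\beta\rangle=\operatorname{Re}(\bar\alpha\beta)$. Define
$$P_a=\Big\{\theta\in\mathbb C^V:\ |\theta_v|\le1,\ \sum_{e=(u,v)} w_e|\theta_u-\chi_a(c_e)\theta_v|\le2\kappa\Big\},\qquad h_a(z)=\max_{\theta\in P_a}\sum_v\langle\theta_v,z_v\rangle .$$
The set $P_a$ is convex and contains $\chi_a\circ f$ for every $f\in F_\kappa$. Let $\zeta_v$ be independent and uniform on $\{\pm3\pm3i\}$.

**Lemma 4.** $\mathbb E\,h_a(\zeta)\lesssim R(\kappa)$.

*Proof.* Apply Theorem 1 and (1) to $Z_j=\max_{\partial A\le j\kappa}\varepsilon(A)$. For a universal $C_1$, this gives
$$\mathbb E\max_A\{\varepsilon(A)-C_1R(\kappa)\,\partial A/\kappa\}\lesssim R(\kappa).$$
Let $\mathcal T$ be the set of $\phi\in[-1,1]^V$ with $\sum_e w_e|\phi_u-\phi_v|\le4\kappa$. Every such $\phi$ satisfies
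$$\phi+1=\int_{-1}^1\mathbf 1\{\phi>s\}\,ds,\qquad\int_{-1}^1\partial\{\phi>s\}\,ds\le4\kappa.$$
Hence $\mathbb E\max_{\phi\in\mathcal T}\langle\varepsilon,\phi\rangle\lesssim R(\kappa)$.

Fix $f^*\in F_\kappa$. For $\theta\in P_a$, put $\theta'_v=\theta_v\overline{\chi_a(f^*_v)}$. The edges satisfied by $f^*$ contribute at most $2\kappa$ to $\sum_e w_e|\theta'_u-\theta'_v|$, and so do the violated edges. Thus the real and imaginary parts of $\theta'$ lie in $\mathcal T$. Expanding $\sum_v\langle\theta_v,\zeta_v\rangle$ gives four Rademacher sums over $\mathcal T$, with fixed multipliers bounded by 3. The contraction principle completes the proof. ∎

### 3.2 The Algorithm

The scores come from random playouts [13].

**Algorithm 1.** On round $t$, given the node $v_t$:

1. For each $a$, let $Z^a$ be the random vector equal to $\sum_jg_s(j)\chi_a(j)$ at each earlier node $v_s$, and to $\zeta_v$ at every other node $v$.
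2. Compute the scores
$$\psi_t(j)=\frac1{9k}\sum_a\mathbb E\big[\langle\chi_a(j),\zeta_{v_t}\rangle\, h_a(Z^a)\big].$$
3. Predict $\widehat y_t\sim q(\psi_t)$ and observe $y_t$.
4. Let $-g_t$ be a subgradient of $\ell(\cdot,y_t)$ at $\psi_t$.

**Theorem 5.** *Algorithm 1 can be implemented in time polynomial in $k$ and the input size. For every order of the nodes and every label sequence,*
$$\mathbb E\sum_t\mathbf 1\{\widehat y_t\ne y_t\}\le\min_{f\in F_\kappa}\sum_t\mathbf 1\{f_{v_t}\ne y_t\}+O(R(\kappa)).$$
*In every order, every algorithm has regret at least*
$$R(\kappa-\kappa_0)\gtrsim(1-\kappa_0/\kappa)R(\kappa).$$
*In particular, Algorithm 1 is minimax optimal up to a universal constant for ordinary cuts, and for arbitrary shifts whenever $\kappa\ge2\kappa_0$.*

*Proof.* Let $\mathbf{Rel}_t$ be the value of $\frac1k\sum_a\mathbb E h_a(Z^a)$ after $t$ rounds. The number $\widehat g=\sum_jg_t(j)\chi_a(j)$ has modulus at most 2. Therefore $1+\langle\widehat g,\zeta_{v_t}\rangle/9$ is a probability density, and under it $\zeta_{v_t}$ has mean $\widehat g$. Convexity of $h_a$ yields
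$$\mathbf{Rel}_t\le\mathbf{Rel}_{t-1}+\langle g_t,\psi_t\rangle .$$
Orthogonality of characters gives $\mathbf{Rel}_n\ge\sum_tg_t(f_{v_t})$ for every $f\in F_\kappa$. By Lemma 3 the regret is at most $\mathbf{Rel}_0$, which is $O(R(\kappa))$ by Lemma 4.

Each value of $h_a$ is $O(n)$ and can be approximated by convex programming. Polynomially many playouts estimate $\psi_t$ with expected $\ell_\infty$ error at most $1/n$. Using these estimates adds at most 2 to the regret. Steps 3 and 4 require only linear programming.

For the lower bound, take $f^*$ of cost $\kappa_0$. Draw each label independently and uniformly from $\{f_v^*,f_v^*+1\}$. Every algorithm makes at least $n/2$ mistakes in expectation. The labeling $f^*+\mathbf 1_A$ belongs to $F_\kappa$ when $\partial A\le\kappa-\kappa_0$. The best such labeling makes $n/2-R(\kappa-\kappa_0)$ mistakes in expectation. Theorem 1 gives the final comparison. ∎

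## 4 Linear Growth of the Rademacher Averages

Fix $\kappa$, and put $R=R(\kappa)$ and $\mu=R/\kappa$. Call a set $A$ *small* if $\partial A\le\kappa$, and *big* otherwise.

We first reduce the problem to sets that cannot be simplified cheaply. For a random such set $S$, we then reveal some of its labels and form an estimate of $S$. Chaining controls the correlation of this estimate with $\varepsilon$. On one class of nodes, the error of the estimate breaks into small sets. On the remaining nodes, errors are rare enough for a coding argument.

### 4.1 Small Sets and Irreducible Sets

For $\rho\in(0,1]$, write $\operatorname{val}(\rho,s)=\rho\min\{s,\sqrt{s\log(e/\rho)}\}$.

**Lemma 6.** *(a) Fix $W\subseteq V$. For any family of disjoint small sets $A_i$, possibly depending on $\varepsilon$,*
$$\mathbb E\sum_i|\varepsilon(A_i\cap W)|\lesssim\mu\Big(\kappa+\mathbb E\sum_i\partial A_i\Big).$$
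*(b) For fixed disjoint small sets $A_i$ and numbers $\rho_i\in(0,1]$,*
$$\sum_i\operatorname{val}(\rho_i,|A_i|)\lesssim\mu\Big(\kappa+\sum_i\rho_i\,\partial A_i\Big).$$

*Proof.* (a) Merge sets whose sums have the same sign, as long as their total cut stays at most $\kappa$. At most $2+2\sum_i\partial A_i/\kappa$ sets remain. Let $Z_j$ be the maximum of $\sum|\varepsilon(A\cap W)|$ over families of $j$ disjoint small sets. Jensen's inequality and symmetry give $\mathbb EZ_j\le j\,\mathbb EZ_1\le2jR$. Now apply (1).

(b) The binomial lower tail bound [12] gives, for a universal $c>0$,
$$\mathbb P\big(\varepsilon(A_i)\ge c\operatorname{val}(\rho_i,|A_i|)/\rho_i\big)\ge c\rho_i .$$
Using independent coins, select $A_i$ on a subevent of probability exactly $c\rho_i$. Apply (a) to the selected sets. ∎

Call a big set $S$ *irreducible* if it has the following two properties.

**(I1)** For $X\in\{S,S^c\}$ and every small $A\subseteq X$,
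$$\partial A\le4w(A,X\setminus A)+\mathbf 1\{X=S^c\}\,\kappa|A|/|S|.$$

**(I2)** If $|\Phi|\le|S|/2$ and $\partial\Phi\le\kappa(|S|/n)^{1/4}/100$, then $S\cap\Phi$ is small.

**Proposition 7.** *Suppose $S=S(\varepsilon)$ is always irreducible and $m\le|S|\le2m$. Then $\mathbb E\,\varepsilon(S)\lesssim\mu\,\mathbb E\,\partial S$.*

*Proof of Theorem 1, given Proposition 7.* Define
$$\Psi(S)=\partial S-\frac\kappa2+\frac\kappa4\Big(\frac{|S|}{n}\Big)^{1/4}.$$
For big $S$, we have $\partial S/2\le\Psi(S)\le\partial S$. Start with a big set $S_0$ satisfying $\partial S_0\le\lambda\kappa$, and apply the following moves to big sets for as long as possible.

- A *flip* replaces $S$ by $S\triangle A$. Here $A$ is a small subset of $S$ or of $S^c$, and $\Psi(S\triangle A)<\Psi(S)-\partial A/2$.
- A *split* partitions $S$ into two big sets with smaller total $\Psi$.

A set that becomes small is retired. Counting each retired set at its last big value of $\Psi$, the total never increases. Hence there are at most $2\lambda$ final sets, and the process terminates. The cuts of the final sets and of all flipped sets sum to $O(\lambda\kappa)$.

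Every final big set is irreducible. Property (I1) follows from the absence of flips and the identity
$$\partial(X\setminus A)=\partial X-\partial A+2w(A,X\setminus A).$$
For (I2), suppose $S\cap\Phi$ is big. If $S\setminus\Phi$ is big, splitting changes the total $\Psi$ by at most $2\partial\Phi-\kappa/2+\kappa/4<0$. If $S\setminus\Phi$ is small, it can be flipped out, because the last term of $\Psi$ drops by more than $2\partial\Phi$. Both cases are impossible.

Group consecutive flips of each set into batches of total cut at most $\kappa$. There are $O(\lambda)$ batches. A batch changes an indicator by a function of total variation at most $\kappa$, so it adds one small set and removes another. Thus $\mathbf 1_{S_0}$ is a signed sum of $O(\lambda)$ indicators of small sets, plus at most $2\lambda$ indicators of irreducible sets of total cut $O(\lambda\kappa)$.

For each power of two $m\le n$ for which such sets exist, let $Y_m$ be the maximum of $\varepsilon(S)-C_2\mu\,\partial S$ over irreducible $S$ with $m\le|S|\le2m$. For a large universal $C_2$, Proposition 7 gives $\mathbb EY_m\le0$. Concentration gives $\mathbb E\sum_m(Y_m)_+\lesssim\sqrt n$. The decomposition now yields $R(\lambda\kappa)\lesssim\lambda(R+\sqrt n)\lesssim\lambda R$. ∎

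The rest of this section proves Proposition 7. Put $x=\mathbb E\,\partial S>\kappa$, and let $S_u=\mathbf 1\{u\in S\}$. Reversing some signs $\varepsilon_u$, we may assume that $\nu_u=\mathbb E\,\varepsilon_uS_u\ge0$ for every $u$. We must show that $\sum_u\nu_u\lesssim\mu x$.

### 4.2 Cells

Adjoin a point $o$ with $S_o=0$. Define the pseudometric $d(u,v)=\mathbb P(S_u\ne S_v)$, and put $p_u=d(u,o)$. Balls $B(u,r)$ are closed subsets of $V$.

Let $x(A)$ be the sum of $w_ed(e)$ over the edges meeting $A$, so that $x(V)=x$. Averaging over radii shows that, between $A$ and its $r$-neighborhood $A^r$, there is a set $A'$ with
$$\partial A'\le x(A^r)/r.\tag{2}$$

Let $Q=1000$, $\rho_j=Q^{-j}$ and $\gamma=1/50$. Fix $W\subseteq V$. For each scale $j\ge0$, partition $\{u\in W:p_u\ge\rho_j\}$ as follows. Scan its nodes in decreasing order of $|B(u,\rho_{j+1})\cap W|$. An unassigned node becomes a *center*. Its *cell* consists of all unassigned nodes within distance $\rho_j/2$ of it.

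Write $N_j(u)$ for the cell containing $u$, and set
$$t_j(u)=\min\Big\{|N_j(u)|^{-2\gamma},\ \frac{j+1}{|N_j(u)|}\Big\},\qquad b_j(u)=\rho_j\sqrt{t_j(u)}.$$
If $u$ has no cell at scale $j$, put $b_j(u)=0$.

For a center $z$ at scale $j$, let $r_z=\rho_{j+1}$ and $B_z=B(z,10r_z)$. Centers of the same scale are more than $500r_z$ apart. Call $z$ *light* if
$$|B_z|\le m/2\qquad\text{and}\qquad x(B_z)\le\kappa_mr_z^{6/5},\quad\text{where }\kappa_m=\kappa(m/n)^{1/4}/1000.$$
Otherwise call it *heavy*.

**Lemma 8.** *Suppose the weights $\omega_j:V\to[0,1]$ satisfy the following conditions.*

1. *$\omega_j(u)\le2Q\,\omega_{j+1}(v)$ whenever $d(u,v)\le\rho_j$.*
2. *For every $v$, we have $\sum_j\omega_{j+1}(v)\le2$, where the sum is over scales $j$ having a light center $z$ with $d(v,z)\le4r_z$.*

*Then $\sum_{u,j}\omega_j(u)b_j(u)\lesssim\mu x$.*

*Proof.* Consider a cell $N$ at scale $j$ with center $z$. Put $m_z=|B(z,r_z)\cap W|$ and $c_z=\max_{u\in N}\omega_j(u)$. The scanning order gives $|N_{j+1}(u)|\le m_z$ for all $u\in N$.

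Let $\Gamma=(4Q^2)^{1/\gamma}$. If $|N|\ge\Gamma m_z$, then every $u\in N$ satisfies
$$\omega_j(u)b_j(u)\le\tfrac12\omega_{j+1}(u)b_{j+1}(u).$$
Otherwise the whole cell contributes $O(c_z\operatorname{val}(r_z,m_z))$. The sum in the lemma is finite, so it suffices to bound $\sum_zc_z\operatorname{val}(r_z,m_z)$.

*Heavy centers.* Fix a scale, and write $r=r_z$. The balls $B_z$ are disjoint subsets of $\{u:p_u\ge r\}$. This set has $n_r\le\min\{n,2m/r\}$ nodes. The number of heavy centers is $O\big(x/(\kappa_mr^{6/5})+n_r/m\big)$. Use Cauchy–Schwarz, together with $n_r\lesssim n(m/nr)^{1/4}$ and $n_r^2\le2nm/r$. The contribution of this scale is then at most a constant times
$$\sqrt{\log(e/r)}\,\Big(r^{11/40}\sqrt{nx/\kappa}+\sqrt{nr}\Big).$$
Summing over scales gives $O(\sqrt{nx/\kappa})=O(\mu x)$.

*Light centers.* By (2), there is a set $A_z$ between $B(z,r_z)$ and $B(z,2r_z)$ with $r_z\,\partial A_z\le x(B(z,2r_z))$. This set is small. The two conditions on the weights give
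$$\sum_{z\text{ light}:\ d(v,z)\le4r_z}c_z\le4Q\qquad\text{for every }v.\tag{3}$$
Mark each light $z$ independently with probability $c_z/(8Q)$. Keep a marked $z$ unless another marked $z'$ has $r_{z'}\ge r_z$ and $d(z,z')\le4r_{z'}$. By (3), a marked center is kept with probability at least $1/2$. The kept sets $A_z$ are disjoint. Lemma 6(b), followed by (3), gives
$$\sum_{z\text{ light}}c_z\operatorname{val}(r_z,m_z)\lesssim\mu\Big(\kappa+\sum_{z\text{ light}}c_z\,x(B(z,2r_z))\Big)\lesssim\mu x.\qquad∎$$

### 4.3 Revealing Labels

Use the cells for $W=V$. For $\xi\in[5,6]$, define the *depth* of a node by
$$\sigma(u)=\sup_{z\text{ light}}(\xi r_z-d(u,z))_+ ,$$
with $\sigma=0$ if there are no light centers. This function is 1-Lipschitz. We shall estimate $S_u$ only to accuracy about $\sigma(u)$, in the spirit of Whitney-type extension arguments [9].

Call $u$ *discarded* if $0<\xi r_z-d(u,z)<r_z^{6/5}$ for some light $z$. At each scale, at most one center can cause this. For uniform $\xi$, the probability of being discarded is therefore at most $\sum_{j\ge1}Q^{-j/5}<1/2$. Fix $\xi$ so that the discarded nodes carry at most half of $\sum_u\nu_u$.

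Let $J(u)$ be the largest $j$ with $\rho_j\ge\sigma(u)$, possibly infinite. The weights $\omega_j(u)=\min\{1,\rho_j/\sigma(u)\}$ satisfy Lemma 8. For its second condition, note that $d(v,z)\le4r_z$ implies $\sigma(v)\ge r_z$ when $z$ is light. Hence
$$\sum_u\beta(u)\lesssim\mu x,\qquad\text{where }\beta(u)=\sum_{j\le J(u)+1}b_j(u).\tag{4}$$

Put $T_j=(j+1)^{-1/24}$. Call a cell $N$ at scale $j$ *large* if $t_j<T_j$ on it. In that case $t_j=(j+1)/|N|$. If a large cell at scale $j$ contains a node with $j\le J(u)$, we call its center a *pin*. The label of this pin is revealed at time $t_j$.

Let $\mathcal F_t$ be generated by the labels revealed by time $t$. Let $\delta_t(u)$ be the distance from $u$ to those pins and $o$. Sums over $t$ run over powers of two in $[t_0,4]$, where $t_0<n^{-2}$ is a power of two. In particular, $\mathcal F_{t_0}$ is trivial. We write $H$ for entropy.

**Lemma 9.** *(a) Suppose $j\le J(u)$ and all cells of $u$ at scales up to $j$ are large. Then*
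$$\sum_t\sqrt t\,\delta_t(u)\mathbf 1\{\delta_t(u)>\rho_j\}\lesssim\beta(u).$$
*(b) $\sum_tH(\mathcal F_t)/\sqrt t\lesssim\mu x$.*

*Proof.* (a) Suppose $\rho_i<\delta_t(u)\le\rho_{i-1}$ with $i\le j$. Then $u$ has a cell at scale $i$ whose pin is not yet revealed, so $t<t_i(u)$. These times contribute $O(b_i(u))$.

(b) Order the pins by time. Consider a pin $z$ with cell $N$ at scale $j$. Let $\delta$ be the maximum of $\rho_j$ and the distance from $z$ to the earlier pins and $o$. The conditional entropy of $S_z$ is $O(\delta(j+1))$. Its contribution to (b) is thus at most a constant times
$$\delta(j+1)/\sqrt{t_j}=\sum_{u\in N}\delta\sqrt{t_j(u)}.$$

Fix $u\in N$. Since $\sigma(u)\le2\rho_j$, we have $j\le J(u)+1$. If the pin of a finer cell of $u$ precedes $z$, then $\delta\lesssim\rho_j$, and the term for $u$ is $O(b_j(u))$.

Otherwise, let $i<j$ be the finest scale at which the cell of $u$ has an earlier pin. If there is none, let $i+1$ be the first scale at which $u$ has a cell. In either case $\delta\lesssim\rho_i$. Moreover, $t_j(u)\le t_{i+1}(u)$. Indeed, if $i+1<j$, then either the cell at scale $i+1$ has a later pin, or it is not large and $t_{i+1}(u)\ge T_{i+1}\ge T_j>t_j(u)$. So the term is $O(b_{i+1}(u))$.

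For fixed $u$, distinct pins of this second kind have distinct values of $i$. Summing and using (4) proves (b). ∎

We use chaining in its information-theoretic form, as in [1]. Let $\mathcal G$ be generated by a function of $\varepsilon$, and let $\Delta\in\{0,\pm1\}^V$ be $\mathcal G$-measurable. The variational formula for relative entropy gives
$$\mathbb E\langle\varepsilon,\Delta\rangle\le H(\mathcal G)/\sqrt t+\sqrt t\,\mathbb E\|\Delta\|_1.\tag{5}$$
Independent auxiliary randomness is handled by conditioning on it.

Now let $\mathcal G_t\supseteq\mathcal F_t$ be a filtration with $\mathcal G_{t_0}$ trivial. For $u$ in some fixed set, suppose $\widehat S_u\in\{0,1\}$ is $\mathcal G_{\tau_u}$-measurable and has error probability at most $e_u$. Before time $\tau_u$, guess the label of the nearest revealed pin or $o$. At time $\tau_u$, switch to $\widehat S_u$. Applying (5) to successive guesses yields
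$$\mathbb E\sum_u\varepsilon_u\widehat S_u\lesssim\sum_t\frac{H(\mathcal G_t)}{\sqrt t}+\sum_u\Big(\sqrt{\tau_u}\,e_u+\sum_{t<\tau_u}\sqrt t\,\delta_t(u)\Big).\tag{6}$$

Call $u$ *capped* if one of its cells at a scale $j\le J(u)$ is not large. Call $u$ *regular* if $p_u>0$ and it is neither capped nor discarded. No cell at a sufficiently fine scale is large, so regular nodes have positive depth. It remains to bound $\sum\nu_u$ over regular nodes and over capped nodes.

### 4.4 Regular Nodes

*Clusters.* Fix a power of two $s$, and consider the regular nodes with $s\le\sigma(u)<2s$. Assign each of them to a light center attaining $\sigma(u)$. Since $u$ is not discarded, that center satisfies $r_z\ge s/6$ and $r_z^{6/5}<2s$.

Join two of these centers if $d(z,z')\le8(r_z+r_{z'})$. Each component has a unique center $z$ of largest radius, and all its members satisfy
$$d(z,z')+8r_{z'}\le9r_z.$$
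This follows by adding the scales from fine to coarse. A component of finer centers attached to a center of radius $r$ extends its reach by at most $18r/Q$. It therefore cannot connect two centers of radius $r$.

A *cluster* $C$ consists of the nodes assigned to one component. Let $C^+$ be its $s/4$-neighborhood. For fixed $s$, these neighborhoods are disjoint, and $C^+\subseteq B_z$. On $C^+$, the depth lies in $[3s/4,9s/4]$. We treat even and odd values of $\log_2s$ separately, so we may assume that all the sets $C^+$ are disjoint.

Lightness gives $x(C^+)\le2s\kappa_m$. By (2), choose $C\subseteq\Phi\subseteq C^+$ with
$$\partial\Phi\le4x(C^+)/s\le8\kappa_m.\tag{7}$$
Since $|\Phi|\le m/2$, property (I2) shows that $S\cap\Phi$ is always small.

*An estimate with a small cut.* Put $a=3Qs$. Every $v\in\Phi$ eventually has $\delta_t(v)\le a$. Let $\pi_t(v)=\mathbb E[S_v\mid\mathcal F_t]$, and let $t(v,y)$ be the first dyadic time with $\delta_t(v)\le y$. Define
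$$\the_v=\frac1a\int_a^{2a}\pi_{t(v,y)}(v)\,dy,\qquad\Theta=\{v\in\Phi:\theta_v>\alpha\},$$
where the left side of the first formula is denoted $\theta_v$, and $\alpha$ is independent and uniform on $[1/3,2/3]$. Membership of $v$ in $\Theta$ is known at time $t(v,a)$. Since $\mathbb E|S_v-\pi_t(v)|\le2\delta_t(v)$,
$$\mathbb P(v\in S\triangle\Theta)\lesssim s.\tag{8}$$
We claim that also
$$\mathbb P(\Theta\text{ separates }u,v)\lesssim d(u,v)\qquad(u,v\in\Phi).\tag{9}$$

Write $d=d(u,v)$. For $d\ge a$, the claim follows from (8). For $d<a$, define $\theta'$ using the martingale of $v$ and the times of $u$. Then $\mathbb E|\theta_u-\theta'|\le d$, so $\alpha$ separates $\theta_u$ from $\theta'$ with probability at most $3d$.

Both $\theta'$ and $\theta_v$ are averages of $\pi_t(v)$ over times $t\ge t'=t(v,3a)$. The function $\delta_t$ is 1-Lipschitz. Hence $\theta'-\theta_v$ is a sum of the martingale increments after $t'$, with deterministic coefficients at most $d/a$ in absolute value. Orthogonality gives
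$$\mathbb E(\theta'-\theta_v)^2\lesssim d^2/a.$$

Let $z$ be the nearest point to $v$ among $o$ and the pins revealed by time $t'$. The threshold can separate $\theta'$ from $\theta_v$ only if $\sup_{t\ge t'}|\pi_t(v)-S_z|\ge1/3$. The process $|\pi_t(v)-S_z|$ is a nonnegative martingale of mean at most $3a$, so this event has probability at most $9a$. By Cauchy–Schwarz, the probability of separation is $O(\sqrt a\cdot d/\sqrt a)$. This proves (9).

*The error.* By (7)–(9), the sets $(S\cap\Phi)\setminus\Theta$ and $\Theta\setminus S$ have expected total cut $O(x(C^+))$. *Flag* the cluster if either set is big. This happens with probability $O(x(C^+)/\kappa)=O(s)$.

On a flagged cluster, replace $\Theta$ by $\emptyset$. The two error sets become $S\cap\Phi$ and $\emptyset$. Both are small, and their total cut has decreased. Let $\widehat S$ be the resulting estimate; its error probability is still $O(s)$. Apply Lemma 6(a), with $W$ the union of the clusters:
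$$\mathbb E\sum_C\sum_{u\in C}\varepsilon_u(S_u-\widehat S_u)\lesssim\mu x.$$

*The estimate.* First ignore the flags, and apply (6) with $\mathcal G_t=\mathcal F_t$ and $\tau_u=t(u,a)$. Before this time, $\delta_t(u)>a\ge\rho_{J(u)}$. Lemma 9(a) bounds the terms for $u$ by $O(\beta(u)+\sqrt{t_0})$. By (4) and Lemma 9(b), the total is $O(\mu x)$.

To account for the flag of $C$, consider two cases.

- If $|C|<\log(e/s)$, the flag changes $O(s|C|)$ guesses in expectation. We pay for those changes directly.
- Otherwise, add the flag to $\mathcal G_t$ at a dyadic time $\tau_C$ of order $\log(e/s)/|C|$, and replace $\tau_u$ by $\max\{\tau_u,\tau_C\}$. The flag has entropy $O(s\log(e/s))$. The right side of (6) therefore increases by $O(s\sqrt{|C|\log(e/s)})$.

In both cases the extra cost is $O(\operatorname{val}(s,|\Phi|))$. By Lemma 6(b) and (7), these costs sum to $O(\mu x)$. Thus the regular nodes contribute $O(\mu x)$ to $\sum_u\nu_u$.

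### 4.5 Capped Nodes

Let $j$ be the first scale at which the cell of a capped node $u$ is not large. Let $\widehat S_u$ be the label of its pin at scale $j-1$, or 0 if it has no cell there. The error probability is at most $e_u=\rho_{j-1}$. The guess is available at the dyadic time $\tau_u\in[2T_j,4T_j)$.

Since $b_j(u)\ge\rho_j\sqrt{T_j}$, Lemma 9 and (6) give the first two bounds in
$$\sum_u\sqrt{\tau_u}\,e_u\lesssim\mu x,\qquad\mathbb E\sum_u\varepsilon_u\widehat S_u\lesssim\mu x,\qquad e_u\lesssim\exp(-\tau_u^{-21}).\tag{10}$$
The third holds because $\tau_u^{-21}\le j+1$.

It remains to correct these rare errors. Naming an error directly would be too expensive. The next lemma, proved in the Appendix, first confines most errors to a short list. Such lists are reminiscent of the containers of [8].

**Lemma 10.** *Let $S$ have any distribution on irreducible sets with $m\le|S|\le2m$. Let $X$ be $S$ or $S^c$, fix $W\subseteq V$, and put $M=\mathbb E|X\cap W|+\mu\,\mathbb E\,\partial S$. For every $\Lambda$ above a universal constant, there are a $\sigma$-field $\mathcal G$ generated by a function of $S$, and a $\mathcal G$-measurable set $K\subseteq W$, such that*
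$$H(\mathcal G)+\mathbb E|(X\cap W)\setminus K|\lesssim\Lambda^{-1/20}M,\qquad\mathbb E|K|\lesssim e^\Lambda M.$$

Let $t_*$ be a sufficiently small universal power of two. We improve the guesses at each dyadic time $t\le t_*$. At time $t$ we know $\mathcal F_t$ and everything revealed in earlier steps.

Let $W_t$ be the set of capped nodes with $\tau_u\le t$. A node enters with the guess $\widehat S_u$. Let $\mathrm{Err}\subseteq W_t$ be the set of wrong guesses before step $t$. Let $D_t$ be the expected number of wrong guesses after it, with $D_{t_0/2}=0$. Put
$$M_t=D_{t/2}+\sum_{u:\tau_u=t}e_u+\mu x,\qquad\Lambda=t^{-20},\qquad g=\lceil t^{-21}\rceil .$$

*Step 1: list the errors.* Condition on the current information, and apply Lemma 10 twice. Use $X=S$ on the nodes guessed 0, and $X=S^c$ on those guessed 1. At entropy cost $O(tM_t)$, we obtain a set $K$ with
$$\mathbb E|\mathrm{Err}\setminus K|\lesssim tM_t,\qquad\mathbb E|K|\lesssim e^\Lambda M_t.$$

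*Step 2: form groups.* Let $r(u)$ be the least radius with $|B(u,r(u))\cap W_t|\ge g$, or $\infty$ if there is none. The function $\rho(u)=\min\{p_u,e^{-g},r(u)\}$ is 1-Lipschitz. Apply Lemma 8 to the cells for $W_t$, with weights
$$\omega_j(u)=\frac{\rho_j}{\rho(u)}\mathbf 1\{2\rho_j\le\rho(u)\}.$$
At the first scale of nonzero weight, we have $\rho_j\gtrsim\rho(u)$, $|N_j(u)|<g$ and $j+1\gtrsim g$. Therefore
$$\sum_{u\in W_t}\rho(u)\lesssim g^\gamma\mu x.\tag{11}$$

If $\rho(u)=p_u$, guess 0. If $\rho(u)=e^{-g}$, guess $\widehat S_u$. By (10), either guess has error probability $O(\rho(u))$.

Scan the remaining nodes by increasing $r$. Keep $z$ if $B(z,r(z))\cap W_t$ is disjoint from the previously kept balls, as in [11]. Assign each remaining node $u$ to a kept $z$ with $r(z)\le r(u)$ and $d(u,z)\le2r(u)$. The *group* of $z$ consists of its ball in $W_t$ and its assigned nodes. Each group has at least $g$ members, and each node lies in at most two groups.

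Choose an independent uniform representative $y_z$ of each group. The triangle inequality gives
$$\mathbb E\sum_z\ \sum_{u\text{ assigned to }z}d(u,y_z)\le5\sum_{u\in W_t}\rho(u).\tag{12}$$

*Step 3: correct the representatives.* Reveal which representatives lie in $K\cap\mathrm{Err}$, and correct their guesses. Then give each assigned node the guess of its representative.

By comparison with a product distribution, a random subset $Z$ of a known set $P$ has entropy at most $2\Lambda\,\mathbb E|Z|+e^{-2\Lambda}|P|$. This step therefore costs entropy $O(\Lambda M_t/g)=O(tM_t)$. Representatives in $\mathrm{Err}\setminus K$ cause at most $2\,\mathbb E|\mathrm{Err}\setminus K|$ additional errors in expectation. With (11) and (12), we obtain
$$D_t\lesssim tM_t+t^{-21/50}\mu x .$$

Multiply by $\sqrt t$ and sum over $t\le t_*$. Since $21/50<1/2$ and $t_*$ is small, (10) yields
$$\sum_{t\le t_*}\sqrt t\,(D_t+M_t)\lesssim\mu x.\tag{13}$$

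After step $t$, the total entropy is at most $H(\mathcal F_t)+O(\sum_{t'\le t}t'M_{t'})$. That step changes at most $M_t+D_t$ guesses in expectation. By (5), Lemma 9(b) and (13), all the changes together have expected correlation $O(\mu x)$ with $\varepsilon$.

Finally, the expected number of remaining errors is at most
$$D_{t_*}+\sum_{u:\tau_u>t_*}e_u\lesssim\mu x.$$
Together with (10), this bounds the contribution of the capped nodes by $O(\mu x)$. Proposition 7 and Theorem 1 follow. ∎

## 5 Summary and Future Directions

For cut benchmarks on a known graph, neither computational efficiency nor the number of classes costs more than a constant factor in regret. The same holds for signed graphs and linear unique games when the budget has constant-factor slack.

Our constants are large, and the running time is polynomial rather than linear per round. It remains open whether the optimal regret can be attained at the speed of [16]. Theorem 5 also does not establish optimality when $\kappa$ is very close to $\kappa_0>0$.

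## A Proof of Lemma 10

Write $x=\mathbb E\,\partial S$ and $d(u,v)=\mathbb P(S_u\ne S_v)$ for whichever law is under consideration. Note that $M\ge R\gtrsim\sqrt n$. If $\Lambda\ge\log n$, we can take $K=W$. So assume $\Lambda<\log n$.

It suffices to prove the lemma with an extra term $e^{-3\Lambda}|W|$ in the first bound. Indeed, apply that version with the parameters $2^i\Lambda$ in decreasing order, starting from $K=W$ at a parameter above $\log n$. Each time, condition on what has been revealed and use the previous $K$ as $W$. The extra term at stage $i$ has expectation $O(e^{-2^i\Lambda}M)$, and the other costs sum geometrically.

**The construction.** Call $v'$ an *$\ell$-friend* of $v$ if $\mathbb P(v'\in X\mid v\in X)\ge e^{-\ell}$. Start with $K=\emptyset$. Under the current conditional law, look for $v\in W\setminus K$ such that:

- $\mathbb P(v\in X)\ge e^{-3\Lambda}$;
- given $v\in X$, the expected number of its $(\Lambda/2)$-friends in $(X\cap W)\setminus K$ exceeds $\Lambda^{1.05}$.

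Reveal whether $v\in X$. If it is, add its $(\Lambda/2)$-friends in $W$ to $K$. Repeat until no such node remains. Each node is queried at most once.

A query has entropy $O(\Lambda\,\mathbb P(v\in X))$. It increases $|X\cap K|$ by at least $\Lambda^{1.05}\mathbb P(v\in X)$ in expectation. Hence the total entropy is $O(\Lambda^{-1/20}M)$. The expected increase in $|K|$ is at most $e^{\Lambda/2}$ times the expected increase in $|X\cap K|$.

At the end, add to $K$ every node of $W$ whose conditional probability of lying in $X$ is at least $e^{-\Lambda/2}$. Then $\mathbb E|K|\le2e^{\Lambda/2}M$.

**The missed nodes.** Condition on the final transcript. All bounds below are linear in the conditional value of $M$, so they can be averaged afterwards.

Nodes of probability below $e^{-3\Lambda}$ account for the extra term. Put $\ell_0=\Lambda/3200$. Divide the rest of $W\setminus K$ into $O(1)$ bands $W^*$, on each of which
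$$p\le\mathbb P(v\in X)\le e^{\ell_0}p\qquad\text{for some }p\le e^{-\Lambda/2}.$$
Fix a band, and count only friends belonging to it.

By Markov's inequality, the nodes of $X\cap W^*$ with more than $\Lambda^{1.1}$ $(\Lambda/2)$-friends in $X$ number at most $\Lambda^{-1/20}M$ in expectation. Every other node of $X\cap W^*$ lies in
$$Y=\{v\in X\cap W^*:\ X\text{ contains at least }s\ \ell\text{-friends and at most }N\ (40\ell)\text{-friends of }v\}$$
for one of the two choices
$$(\ell,s,N)=(\ell_0,\,1,\,\Lambda^{1/2})\qquad\text{or}\qquad(40\ell_0,\,\Lambda^{1/2},\,\Lambda^{1.1}).$$
It therefore suffices to show that
$$\mathbb E|Y|\lesssim\frac{NM}{\Lambda\sqrt s}.\tag{14}$$
Delete from $Y$ every node with $\mathbb P(v\in Y)<e^{-\ell}p$. This loses at most $e^{-\ell}M$. We shall surround the remaining nodes by sets weakly attached to the rest of $X$, and then apply (I1).

**A threshold inequality.** For any random set $E$, put $f(u)=\mathbb P(u\in E)$ and $D^y=\{f\ge e^{-y}\}$. Then
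$$\int_a^b\mathbb E\,w(E\cap D^y,E\setminus D^y)\,dy\le\mathbb E\,w(E\cap D^b,E^c).\tag{15}$$
To see this, consider an edge $uu'$ with $f(u)\ge f(u')$. It contributes only if $u\in D^b$. Per unit weight, its contribution is at most
$$f(u')\log\frac{f(u)}{f(u')}\le f(u)-f(u')\le\mathbb P(u\in E,\ u'\notin E).$$

Apply (15) to $X$. There is $\eta\in(e^\ell p,e^{2\ell}p]$ such that the set $U=\{u\in V:\mathbb P(u\in X)<\eta\}$ satisfies
$$\mathbb E\,w(X\cap U,X\setminus U)\le x/\ell .$$
Note that $W^*\subseteq U$ and $\eta\le e^{-\Lambda/4}$.

**Removing crowded nodes.** Put $F_v(u)=\mathbb P(u\in X\mid v\in Y)$. Call $v$ *active* at $u$ if $F_v(u)\ge e^{-4\ell}$.

Fix any $h$ nodes of $W^*$. If more than $N$ of them lie in $Y$, then one of those is not a $(40\ell)$-friend of another. A union bound shows that this has probability at most
$$h^2e^{-39\ell}p.\tag{16}$$
Suppose all $h$ nodes are active at some $u\in U$. Counting those in $Y$ on the event $u\in X$ gives
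$$he^{-5\ell}p\le Ne^{2\ell}p+h^3e^{-39\ell}p.$$
This fails for $h=\lceil e^{8\ell}\rceil$. Hence at most $e^{8\ell}$ nodes are active at any $u\in U$.

Define
$$Z_u=\sum_{v\in Y}\min\{1,(e^{4\ell}F_v(u)-1)_+\}.$$
We have $|F_v(u)-F_v(u')|\le e^\ell d(u,u')/p$. Together with (16), this gives, for $u,u'\in U$,
$$\mathbb P(Z_u>N)\le e^{-23\ell}p,\qquad|Z_u-Z_{u'}|\le2e^{13\ell}d(u,u')/p.$$

Let $E=\{u\in X\cap U:Z_u\le N+\alpha\}$. For $\alpha$ uniform on $[0,1]$, this restriction cuts an edge $uu'$ inside $X\cap U$ with probability at most $4e^{-10\ell}d(u,u')$. We may therefore fix $\alpha$ so that
$$\mathbb E\,w(E,X\setminus E)\lesssim x/\ell,\qquad\text{and hence}\qquad\mathbb E\,\partial E\lesssim x.\tag{17}$$

**Local sets.** Let $D_v^y=\{u:\mathbb P(u\in E\mid v\in Y)\ge e^{-y}\}$. By the definition of $E$, each $u\in E$ lies in at most $N+1$ of the sets $D_v^{3\ell}$ with $v\in Y$.

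Apply (15) conditionally on $v\in Y$ to choose a threshold $y_v\in[2\ell,3\ell]$. Put $A_v=E\cap D_v^{y_v}$. The overlap bound and (17) give
$$\mathbb E\sum_{v\in Y}w(A_v,X\setminus A_v)\lesssim Nx/\ell,\qquad\mathbb E\sum_{v\in Y}\partial A_v\lesssim Nx.\tag{18}$$

Every node of $A_v\cap W^*$ is a $(5\ell)$-friend of $v$. Thus $|A_v\cap W^*|\le N$ for $v\in Y$. We now count the nodes $v\in Y$ in four cases.

1. *$|A_v\cap W^*|<s$.* Then $A_v$ misses some $\ell$-friend of $v$ in $X$. The stopping rule implies that $v$ has at most $\Lambda^{1.05}e^\ell$ $\ell$-friends in all. Given $v\in Y$, each lies in $X\setminus E$ with probability at most $e^{-22\ell}$, and in $E\setminus A_v$ with probability at most $e^{-2\ell}$. This case contributes $O(\Lambda^{1.05}e^{-\ell}M)$.

2. *$A_v$ is big.* By (18), this case contributes $O(Nx/\kappa)=O(NM/\sqrt n)$.

3. *$A_v$ is thin.* Here a set $A$ is *thin* if $s\le|A\cap W^*|\le N$ and $\partial A\le c\sqrt s/\mu$, where $c>0$ is a small universal constant.

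   Take a maximal family of thin sets whose intersections with $W^*$ are disjoint. It has at most $6R/\sqrt s$ members. Otherwise, choose $\lfloor6R/\sqrt s\rfloor+1$ of them, and take the union of those with $\varepsilon(A\cap W^*)>0$, for fresh signs $\varepsilon$. This union is small when $c$ is small enough. By Khintchine's inequality, its expected sum on $W^*$ exceeds $2R$. This contradicts the bound on $\mathbb EZ_1$ in Lemma 6.

   Thus every thin set meets a fixed set of $O(RN)$ nodes of $W^*$. Each of these lies in $X$ with probability at most $\eta$, and in at most $N+1$ of the sets $A_v$. This case contributes $O(RN^2\eta)$.

4. *All remaining nodes.* Now $A_v$ is small and $\partial A_v>c\sqrt s/\mu$. Sum (I1) over these sets. By (18), its first term totals $O(Nx/\ell)$ in expectation. Its second term is present only if $X=S^c$. In that case each node of $U$ lies in $S$ with probability at least $1/2$, so $|U|\le4m$, and the second term totals $O(N\kappa\eta)$. This case contributes $O(N\mu x/(\ell\sqrt s))$.

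Since $\ell$ is a constant multiple of $\Lambda$, and $\Lambda<\log n$, each of the four contributions satisfies (14). This proves the lemma. ∎
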